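# SELF-ADJUSTING PENALTY FUNCTION METHODS FOR DEFINABLE PROBLEMS: ONE COEFFICIENT VERSUS TWO

Claude

*Autonomous unpublished manuscript*

## Introduction

The classical penalty technique [1] solves a new minimization problem for every value of the penalty coefficient. Evtushenko [2] proposed to move the point and the coefficient together: the point descends the penalty function, while the coefficient grows at a rate proportional to the current violation of the constraints. He intended such methods for general nonlinear programming, but analyzed this one only for convex problems and with a finite ceiling on the coefficient. Three questions remain.

1) Does the method converge without convexity and without the ceiling?

2) How strong may the feedback be?

3) May each constraint have its own coefficient, as in self-adaptive weighting schemes [3]?

We study these questions for data definable in an o-minimal structure. This class includes semialgebraic functions and functions built from them with exp and log.

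With one coefficient and essential constraints, every bounded trajectory has finite length and converges, for the feedback laws listed in Theorem 2. The same holds for the discrete method with suitably bounded steps. No constraint qualification is needed for convergence. For general definable functions nondecreasing in the coefficient, Theorem 1 finds exactly which definable feedback gains guarantee convergence of bounded trajectories as the coefficient tends to infinity. Among powers of the coefficient, the threshold is the square.

With two coefficients the situation is the opposite. On a polynomial problem in two variables, almost every trajectory is bounded and has no limit (Theorem 3). Moreover, on suitable problems the method reproduces, up to a change of time, any analytic flow without rest points on a compact manifold (Theorem 4).

For a fixed objective, finite length is the theorem of Łojasiewicz and Kurdyka [4]. Convex problems with a coefficient prescribed in advance are treated in [5]. In [6] the coefficient is adaptive, but regularity assumptions make it eventually constant. Convergence of some nonconvex penalty and smoothing schemes with a moving parameter was recently proved in [7, 8]. We know of no earlier finite length theorem for nonconvex penalty methods in which the trajectory itself drives the coefficient to infinity. The closest results in spirit are the proofs of Thom's gradient conjecture [9, 10], which concern pure gradient systems. We borrow from [9] the idea of bounded control functions. Other borrowed tools are credited where they are used.

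## Statement of Problem and Some Definitions

The problem is

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in X=\{x\in E_n \mid g(x)=0,\ h(x)\le 0\}. \tag{1}$$

Here $E_n$ is Euclidean space with scalar product $(\cdot,\cdot)$. The functions $F,g^i,h^j$ have locally Lipschitz gradients, and $X_*$ is the solution set. Variables used as subscripts denote derivatives, and $y_+=\max(y,0)$. Put

$$P(x,\tau)=F(x)+\tau S(x),\qquad S=\sum_i (g^i)^2+\sum_j (h^j_+)^2 . \tag{2}$$

The continuous and discrete methods with *gain* $a$ and initial coefficient $\tau_0\ge0$ are

$$\dot x=-P_x(x,\tau),\qquad \dot\tau=a(\tau)S(x), \tag{3}$$

$$x_{k+1}=x_k-\alpha_kP_x(x_k,\tau_k),\qquad \tau_{k+1}=\tau_k+\alpha_k a(\tau_k)S(x_k). \tag{4}$$

The gain $a=T-\tau$ gives methods (20) and (21) of [2].

**Definition:** The constraints are *essential* if $F_x\ne0$ on $X$. For a solvable convex problem this is the hypothesis used in [2].

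**Definition:** An *o-minimal structure* is a family of subsets of the spaces $E_n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $E_1$ are finite unions of points and intervals. Its members, and functions whose graphs are members, are called *definable*.

Functions called definable in one statement belong to one structure. We use the following facts; see [11] for (O1)–(O3) and [12] for (O4).

(O1) A definable function of one variable is $C^1$ and monotone for large arguments. Hence a bounded one has an integrable derivative at infinity, and an integrable one tends to zero.

(O2) A point can be chosen definably from each member of a definable family of nonempty sets.

(O3) Let finitely many definable subsets of the $(\sigma,v)$-plane, with bounded vertical sections, and finitely many definable functions on them be given. For large $\sigma$ there are definable monotone $C^1$ functions $b_1(\sigma)<\dots<b_N(\sigma)$ such that each subset is a union of their graphs and of *bands* $b_i(\sigma)<v<b_{i+1}(\sigma)$. On these bands the given functions are $C^1$, with partial derivatives of constant sign.

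(O4) Every o-minimal structure has an o-minimal enlargement in which primitives of continuous definable functions of one variable are definable.

**Definition:** A function $\psi(\sigma)$ is *summable* if it is positive, definable and $C^1$ for large $\sigma$, and $\int^\infty\psi\,d\sigma<\infty$.

Throughout, $K$ is a closed ball in $E_n$.

## Descent–Ascent Technique with One Parameter

System (3) is a particular case of

$$\dot x=-f_x(x,\tau),\qquad \dot\tau=a(\tau)f_\tau(x,\tau),\qquad\text{where } f_\tau\ge0 . \tag{5}$$

The substitution $d\sigma=d\tau/\sqrt{a(\tau)}$ reduces the gain to one. We first prove two lemmas in the variable $\sigma$. The first is a form of an argument of Daniilidis and Drusvyatskiy [13].

**Lemma 1** *Let $Z\subset K\times E_1$ be definable, and let $G(x,\sigma)$ be definable and $C^1$ near $Z$. If $G$ is bounded on $Z$, there is a summable $\psi$ such that*

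$$|G_\sigma|\le\psi(\sigma)\,(1+\|G_x\|) \tag{6}$$

*on $Z$ for large $\sigma$. If $G=0$ on $Z$, the term $1$ may be omitted.*

*Proof.* We may assume that the sections $Z_\sigma$ are nonempty for large $\sigma$. Let $r(x,\sigma)$ be the least number in $[0,1]$ that can replace $\psi$ in the desired inequality, with $r=1$ if there is none. Let $\bar r(\sigma)$ be its supremum over $Z_\sigma$.

Choose a definable curve $\gamma(\sigma)\in Z_\sigma$ on which $r\ge\bar r/2$. Along it, $G_\sigma=\frac{d}{d\sigma}G(\gamma,\sigma)-(G_x,\gamma')$. In both cases this gives

$$\bar r/2\le\Big|\frac{d}{d\sigma}G(\gamma,\sigma)\Big|+\|\gamma'\|.$$

By (O1), $\bar r$ is integrable, so eventually $\bar r<1$. Take $\psi=\bar r+\sigma^{-2}$. ∎

The next lemma is the main estimate. It allows errors, so that it will also apply to (4).

**Lemma 2** *Let $f(x,\sigma)$ be definable and $C^1$ on $E_n\times(\sigma_0,\infty)$, with $f_\sigma\ge0$. Let $(x(t),\sigma(t))$, $t_0\le t<t_*\le\infty$, be a locally Lipschitz curve in $K\times(\sigma_0,\infty)$ on which $\sigma$ is nondecreasing and tends to infinity. Suppose that almost everywhere*

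$$\|\dot x+f_x\|\le\kappa\|\dot x\|+\psi_0(\sigma)\dot\sigma, \tag{7}$$

$$\dot\sigma\le C(f_\sigma+\|\dot x\|),\qquad f_\sigma\le C(\dot\sigma+\|\dot x\|), \tag{8}$$

*where $0\le\kappa<1$, $C>0$ and $\psi_0$ is summable. Then $\int\|\dot x\|\,dt<\infty$.*

*Proof.* An initial part of the curve has finite length, so we may raise the lower bound on $\sigma$ finitely many times. Null sets of instants are ignored.

Put $c=(1-\kappa)/4$. Given a summable threshold $\Lambda\ge\psi_0/c$, call an instant *fast* if $\|\dot x\|\ge\Lambda\dot\sigma$, and *slow* otherwise. At a fast instant $\|\dot x+f_x\|\le(1-3c)\|\dot x\|$, whence

$$3c\|\dot x\|\le\|f_x\|\le2\|\dot x\|,\qquad (f_x,\dot x)\le-c\|f_x\|\,\|\dot x\|. \tag{9}$$

At a slow instant

$$\|f_x\|\le3\Lambda\dot\sigma. \tag{10}$$

Call a subset of the $(\sigma,v)$-plane *good* if $\|\dot x\|$ has a finite integral over the instants at which $(\sigma,f(x,\sigma))$ lies in that subset. We shall cover the set $I=\{(\sigma,f(x,\sigma))\mid x\in K\}$, for large $\sigma$, by finitely many good sets.

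*Step 1. The graph of a definable function $b(\sigma)$ is good.* Put $G=f-b(\sigma)$. By Lemma 1, $|G_\sigma|\le\psi\|f_x\|$ where $x\in K$ and $G=0$. Take $\Lambda=(\psi_0+2\psi)/c$.

At almost every instant with $G=0$ we have $\dot G=0$. If such an instant is fast, then (9) gives $0\le-\frac c2\|f_x\|\|\dot x\|$, and so $\dot x=0$. The slow instants contribute at most $\int\Lambda\,d\sigma$.

*Step 2. A test for bands.* Let $W(\sigma,v)$ be bounded, definable and $C^1$ on a band, with $W_v>0$. Suppose that $G=W(\sigma,f)$ satisfies

$$\dot G\le-c_1\|\dot x\|+\chi(\sigma)\dot\sigma \tag{11}$$

whenever $(\sigma,f)$ is in the band, where $c_1>0$ and $\chi$ is summable. We claim that the band is good, however often the curve leaves it and returns.

Let $W_-(\sigma)<W_+(\sigma)$ be the limits of $W$ at the lower and upper edges. They are bounded and definable. For $0<\varepsilon<1/2$, put

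$$\underline W=(1-\varepsilon)W_-+\varepsilon W_+,\qquad \overline W=\varepsilon W_-+(1-\varepsilon)W_+ .$$

Truncate $W$ to $[\underline W,\overline W]$. Extend it by $\underline W$ on and below the lower edge, and by $\overline W$ on and above the upper edge. Since $W$ is continuous and increasing in $v$, the resulting function $W^\varepsilon$ equals $\underline W$ or $\overline W$ near each edge point. It is therefore locally Lipschitz.

Let $O_\varepsilon$ be the set of instants at which $\underline W<W^\varepsilon(\sigma,f)<\overline W$. On this set (11) applies. Almost everywhere else, the time derivative of $W^\varepsilon(\sigma,f)$ equals that of $\underline W$ or $\overline W$. Integration gives

$$c_1\int_{O_\varepsilon}\|\dot x\|\,dt\le2\sup|W|+\int\big(\chi+|W_-'|+|W_+'|\big)\,d\sigma<\infty .$$

Letting $\varepsilon\to0$ proves the claim.

*Step 3. Bands without slow points.* We use the valley construction of [4, 14]. For $(\sigma,v)\in I$, choose definably a point $\Gamma(\sigma,v)$ minimizing $\|f_x\|$ on $\{x\in K\mid f(x,\sigma)=v\}$. Decompose $I$ by (O3). By Step 1, it suffices to consider one band.

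Differentiating $f(\Gamma,\sigma)=v$ gives $(f_x(\Gamma,\sigma),\Gamma_v)=1$. Put $W=\sum_i\epsilon_i\Gamma^i$, where $\epsilon_i$ is the sign of $\Gamma^i_v$. Then $W$ is bounded, and $W_v\ge\|\Gamma_v\|\ge1/\|f_x(\Gamma,\sigma)\|$. Thus $G=W(\sigma,f)$ satisfies $\|G_x\|\ge1$ at all points of $K$ lying over the band. Lemma 1 now gives a summable $\psi$ with $|G_\sigma|\le\psi\|G_x\|$.

Take $\Lambda=(\psi_0+2\psi)/c$. At fast instants, (9) yields $\dot G\le-\frac c2\|\dot x\|$. At slow instants with $\sigma$ large, (8) gives $\dot\sigma\le2Cf_\sigma$, and then (10) gives

$$\|f_x\|\le\mu(\sigma)f_\sigma,\qquad \mu=6C\Lambda . \tag{12}$$

Subdivide the band according to whether the level $\{x\in K\mid f(x,\sigma)=v\}$ contains a point satisfying (12). The bands where it does not are good by Step 2.

*Step 4. The remaining bands are horizontally thin.* On such a band choose definably $\Xi(\sigma,v)\in K$ satisfying $f(\Xi,\sigma)=v$ and (12). After another subdivision, $\Xi$ is $C^1$ with partial derivatives of constant sign. At $\Xi$ we have

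$$(f_x,\Xi_v)=1,\qquad (f_x,\Xi_\sigma)=-f_\sigma .$$

Hence $f_x\ne0$, and (12) gives $f_\sigma>0$ and $\|\Xi_\sigma\|\ge1/\mu$.

Let $v(\sigma)$ be any definable function whose graph eventually lies in the band, and put $\gamma(\sigma)=\Xi(\sigma,v(\sigma))$. Both $\mu$ and $\|\gamma'\|$ tend to zero, so eventually

$$v'=f_\sigma+(f_x,\gamma')\ge f_\sigma(1-\mu\|\gamma'\|)>0 .$$

In particular, no such function is constant. They all have the same limit $v_\infty\le\infty$, since otherwise a constant would eventually lie between two of them.

Let $\beta(\sigma)$ be the middle line of the band. Choose $\sigma_1$ so large that, for $\sigma\ge\sigma_1$, all the preceding properties of the band hold, $\beta'>0$ and $\mu$ decreases. Let $\vartheta=\beta^{-1}$ on $(\beta(\sigma_1),v_\infty)$. For large $\sigma$ this interval contains the whole vertical section of the band. Otherwise (O2) would give a function $v(\sigma)$ contradicting the previous paragraph.

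Let $(\sigma,v)$ be in the band. The edges are monotone, so the horizontal segment from $(\sigma,v)$ to $(\vartheta(v),v)$ also lies in the band. Each coordinate of $\Xi$ is monotone along this segment. Therefore

$$\Big|\int_\sigma^{\vartheta(v)}\frac{ds}{\mu(s)}\Big|\le D,\qquad D=n\operatorname{diam}K .$$

Once $D\mu(\sigma-1)<1$, this forces $\vartheta(v)\ge\sigma-1$, and then

$$|\vartheta(v)-\sigma|\le\nu(\sigma),\qquad \nu(\sigma)=D\mu(\sigma-1). \tag{13}$$

The function $\nu$ is summable.

*Step 5. Thin bands are good.* Put $\Theta=\vartheta(f)-\sigma$ and $H=1/\vartheta'(f)>0$. Then $\Theta_x=f_x/H$ and $\Theta_\sigma=f_\sigma/H-1$. By (13), Lemma 1 applies to both $\Theta$ and $\Theta/\nu$. With a new summable $\psi$, we obtain

$$|f_\sigma-H|\le\psi\,(H+\|f_x\|),\qquad |(\Theta/\nu)_\sigma|\le\psi\,(1+\|\Theta_x\|/\nu). \tag{14}$$

The first inequality is what controls the feedback: up to a small multiple of the gradient, $f_\sigma$ is comparable to a function of the value of $f$ alone. We combine it with (8), using $\|f_x\|\le2\|\dot x\|+\psi_0\dot\sigma$ and $\psi,\psi_0\to0$. For large $\sigma$ and some constant $C_1$, this gives

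$$\dot\sigma\le C_1(H+\|\dot x\|),\qquad H\le C_1(\dot\sigma+\|\dot x\|). \tag{15}$$

Take the new threshold $\Lambda=\nu+(\psi_0+2\psi)/c$, and put $\rho=\nu/\Lambda\le1$ and $G=\Theta/\Lambda=\rho\,\Theta/\nu$. Then $|G|\le1$, and $G$ has the form required in Step 2. By (14),

$$G_x=\frac{f_x}{H\Lambda},\qquad |G_\sigma|\le|\rho'|+\psi+\psi\|G_x\| .$$

Here $|\rho'|$ is integrable by (O1). We may assume that $\Lambda\le1$ and $C_1\Lambda\le1/2$.

At a fast instant, (15) gives $H\Lambda\le2C_1\|\dot x\|$. By (9), $\|G_x\|\ge c/C_1$, and

$$\dot G\le-\frac c2\|G_x\|\|\dot x\|+(|\rho'|+\psi)\dot\sigma\le-\frac{c^2}{2C_1}\|\dot x\|+(|\rho'|+\psi)\dot\sigma .$$

At a slow instant, (15) gives $\dot\sigma\le2C_1H$, so $\|G_x\|\le6C_1$ by (10). Both $|\dot G|$ and $\|\dot x\|$ are then at most a summable function times $\dot\sigma$.

Thus (11) holds at all instants, and the band is good. ∎

Lemma 2 leads to an exact description of the admissible gains.

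**Theorem 1** *Let $a(\tau)$ be positive, continuous and definable for large $\tau$.*

*(i) Suppose that*

$$\int^\infty\frac{d\tau}{\sqrt{a(\tau)}}=\infty . \tag{16}$$

*Let $f$ be definable and $C^1$ for $x\in E_n$ and large $\tau$, with $f_\tau\ge0$. Then along every solution of (5) with $x$ bounded and $\tau\to\infty$, the curve $x(t)$ has finite length and converges.*

*(ii) If (16) fails, there is such a function $f$, with $n=2$ and definable in an o-minimal enlargement, for which a solution of (5) has $\tau\to\infty$ while $x(t)$ goes round the unit circle infinitely many times.*

*Proof.* For (i), pass to $\sigma=\int d\tau/\sqrt a$, using (O4). Then $\dot\sigma=f_\sigma$ and $\sigma\to\infty$, so Lemma 2 applies with $\kappa=0$ and $C=1$.

For (ii), use the variable $\delta=\int_\tau^\infty ds/\sqrt{a(s)}$ in the range $0<\delta<1/16$. The second equation of (5) becomes $\dot\delta=f_\delta$. Let $\theta\in[0,2\pi)$ be the polar angle of $x$. Choose a semialgebraic $C^2$ function $\chi$ equal to $0$ for $u\le0$ and to $2\pi$ for $u\ge1$, with $\chi'>0$ in between. Put

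$$f=\zeta(\|x\|)\,\big(\chi(u)-\theta\big),\qquad u=\frac{\theta-\sqrt\delta}{\delta},$$

where $\zeta\ge0$ is a semialgebraic $C^2$ function equal to $0$ near $0$ and to $1$ near $1$. The formula matches smoothly across $\theta=0$, and $f$ is definable by (O4).

Write $m=\chi'(u)/\delta$ and $q=u+1/(2\sqrt\delta)$. Then $f_\delta=-\zeta mq\le0$, so $f_\tau\ge0$. The unit circle is invariant, and on it

$$\dot\theta=1-m,\qquad \dot\delta=-mq .$$

Outside the layer $0\le u\le1$, the point turns with unit speed and $\delta$ is constant. Inside the layer $q\ge2$, and

$$\delta\dot u=1+m(q^2-1)\ge1,\qquad -\frac{d\log\delta}{du}=\frac{mq}{1+m(q^2-1)}\le1 .$$

Thus every passage through the layer is completed, with $\delta$ still positive, and the point makes infinitely many turns. If $\delta$ had a positive limit, every passage would lower $\log\delta$ by at least a fixed amount, which is impossible. Hence $\delta\to0$ and $\tau\to\infty$. ∎

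For $a=\tau^p$, condition (16) means $p\le2$. The function in (ii) is not of the special form (2), and we do not claim that (16) is necessary within that form.

## Exterior Point Technique

We return to (3) and (4), with one of two kinds of gain:

(a) $a(\tau)=T-\tau$, where $\tau_0<T$;

(b) $a(\tau)=(1+\tau)^p$, where $p\in[0,1]$ is rational.

Suppose that the iterates of (4) lie in a ball $K$, and let $L>0$ be a Lipschitz constant for both $F_x$ and $S_x$ on $K$. For some $\kappa<1$ we require

$$0<\alpha_k\le\frac{\kappa}{L(1+\tau_k)},\qquad \sum_k\alpha_k=\infty . \tag{17}$$

In case (a) we also require $\alpha_kS(x_k)\le1$, so that $\tau_k\le T$. If the upper bound in (17) is used as the step, then $\tau_k=O(k)$ and the series diverges automatically.

**Theorem 2** *Let $F,g,h$ be definable, with locally Lipschitz gradients, and let the constraints be essential. Consider a solution of (3), or a sequence (4) with the above steps, for which $x$ stays in a ball $K$. For gains (a) and (b), the trajectory of $x$ has finite length and converges to a point $\bar x$.*

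*In case (a), $\tau\to T$ and $P_x(\bar x,T)=0$.*

*In case (b), $\tau\to\infty$ and $S_x(\bar x)=0$. If $\bar x$ is feasible and satisfies the Mangasarian–Fromovitz condition, it is a Kuhn–Tucker point. If (1) is a feasible convex problem, then $\bar x\in X_*$ without any constraint qualification.*

*Proof.* The letter $M$ denotes constants that may change from line to line. Since $\dot\tau\le M(1+\tau)$, the solution of (3) exists for all $t\ge0$.

For (4), interpolate $(x_k,\tau_k)$ linearly, giving the $k$-th segment duration $\alpha_k$. This curve is also defined for all $t\ge0$. On the $k$-th segment,

$$\dot x=-P_x(x_k,\tau_k),\qquad \dot\tau=a(\tau_k)S(x_k),\qquad 0\le\tau-\tau_k\le\alpha_k\dot\tau\le M .$$

By (17), $\|\dot x+P_x(x,\tau_k)\|\le\kappa\|\dot x\|$. It follows that $(1+\tau_k)\|S_x(x)\|\le2\|\dot x\|+M$. Since $P_x(x,\tau)=P_x(x,\tau_k)+(\tau-\tau_k)S_x(x)$, we obtain

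$$\|\dot x+P_x(x,\tau)\|\le\kappa\|\dot x\|+\frac{M(1+\|\dot x\|)\dot\tau}{(1+\tau)^2}. \tag{18}$$

Also,

$$|S(x)-S(x_k)|\le\frac{M\|\dot x\|}{1+\tau}. \tag{19}$$

For (3), read $(x_k,\tau_k)$ as the current point. Then both left-hand sides vanish, so the two methods can be treated together.

Suppose first that $\tau$ is bounded. Then $\dot x$ and $\dot\tau$ are bounded, and (18) gives

$$\frac{dP}{dt}\le-(1-\kappa)\|\dot x\|^2+M\dot\tau,\qquad \|P_x\|\le2\|\dot x\|+M\dot\tau .$$

Hence $\|P_x\|$ is square integrable in $t$. Being Lipschitz in $t$, it tends to zero. At a feasible limit point we would have $S_x=0$ and therefore $F_x=0$, which is excluded. Thus $S\ge s_0>0$ for large $t$. In case (b) this contradicts the boundedness of $\tau$.

In case (a), it shows that $T-\tau$ and $\dot\tau$ are at most $Me^{-s_0t}$. By (18), Lemma 2 applies with $\sigma=t$, $f=P(x,T)+\sigma$ and $\psi_0=M\sigma^{-2}$.

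In case (b), we now know that $\tau\to\infty$. Put

$$\sigma=\frac{2}{2-p}(1+\tau)^{1-p/2},\qquad f(x,\sigma)=P(x,\tau).$$

Then $f_\sigma=\sqrt{a(\tau)}\,S(x)$, while $\dot\sigma$ lies between constant positive multiples of $\sqrt{a(\tau)}\,S(x_k)$. So (19) implies (8). Furthermore, $M\dot\tau/(1+\tau)^2$ tends to zero and equals $\psi_0(\sigma)\dot\sigma$ for a summable $\psi_0$. So (18) implies (7) for large $t$, with $(1+\kappa)/2$ in place of $\kappa$. Lemma 2 applies again.

In both cases the length is finite and $x\to\bar x$. Since the time interval is infinite, there is a sequence of instants, or of iterates, tending to infinity along which

$$P_x=F_x+\sum_i2\tau g^i\,g^i_x+\sum_j2\tau h^j_+\,h^j_x\to0 .$$

This finishes case (a). In case (b), division by $\tau$ gives $S_x(\bar x)=0$.

Let $\bar x$ be feasible. The multipliers $2\tau h^j_+$ are nonnegative, and they eventually vanish for constraints inactive at $\bar x$. If the vector of multipliers were unbounded, normalizing it and passing to the limit would contradict the Mangasarian–Fromovitz condition. A convergent subsequence of multipliers therefore gives the Kuhn–Tucker conditions.

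Finally, let the problem be convex and feasible. Then $S$ is convex with minimum zero, so $\bar x\in X$. For every $z\in X$,

$$F(x)\le P(x,\tau)\le F(z)+(P_x(x,\tau),x-z).$$

Passing to the limit along the same sequence gives $F(\bar x)\le F(z)$. ∎

For a nonconvex problem, $\bar x$ may be an infeasible stationary point of $S$.

We do not know whether essential constraints are necessary in Theorem 2. In case (b), a small modification removes this hypothesis. Replace $S(x)$ by $S(x)+(1+\tau)^{-N}$ in the equation for $\tau$, with any integer $N\ge2$. Then $\tau\to\infty$ automatically, and the proof applies with $f=P-(1+\tau)^{1-N}/(N-1)$.

For convex problems with a compact solution set, boundedness need not be assumed.

**Corollary** *Let (1) be convex and definable, with essential constraints and with $X_*$ nonempty and compact. Then method (3) with gain (b) converges from every starting point to a single point of $X_*$.*

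*Proof.* Fix $x_*\in X_*$ and an open ball centered at $x_*$ that contains $X_*$. By compactness, there is $\tau_1$ such that $P(x,\tau_1)>F(x_*)$ on the boundary of this ball. By convexity, the same holds outside the ball. There,

$$\frac{d}{dt}\,\frac12\|x-x_*\|^2\le F(x_*)-P(x,\tau)\le(\tau_1-\tau)_+S\le(\tau_1-\tau)_+\dot\tau .$$

The integral of the last expression is at most $\tau_1^2/2$. Hence $x$ is bounded, and Theorem 2 applies. ∎

## Technique with Two Penalty Coefficients

Let there be two inequality constraints, each with its own coefficient. The analogue of (3) with unit gain is

$$\dot x=-\nabla\big[F+\tau_1(h^1_+)^2+\tau_2(h^2_+)^2\big],\qquad \dot\tau_j=(h^j_+)^2,\qquad \tau_j(0)\ge0 . \tag{20}$$

In the problems below, $x=(u,y)$ with $y$ scalar. The feasible set is the half-space $y\le0$, the objective equals $-y$ on it, and $X_*=\{y=0\}$. The constraints are essential and satisfy the Mangasarian–Fromovitz condition. Thus Theorem 2 applies to these problems when one common coefficient is used.

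Consider first

$$\text{minimize }-y\quad\text{subject to}\quad y\,(r(u)+u)\le0,\quad y\,(r(u)-u)\le0, \tag{21}$$

where $r(u)=1-u^2+2u^4$. Note that $r\ge7/8$ and $r>|u|$.

**Theorem 3** *For problem (21), every solution of (20) has $(u,y)$ bounded and $y\to0$. Unless $u(0)=0$ and $\tau_1(0)=\tau_2(0)$, the coordinate $u(t)$ has no limit.*

*Proof.* Put $A=r^2+u^2$, $B=2ur$, $\Sigma=\tau_1+\tau_2$ and $\Delta=\tau_1-\tau_2$. The penalty function is $-y+y_+^2(\Sigma A+\Delta B)$.

For $|u|\ge1$, the derivatives of both functions $(r\pm u)^2$ have the sign of $u$. Hence $u$ is bounded, and $\Sigma A+\Delta B$ lies between constant positive multiples of $\Sigma$. We have

$$\dot y=1-2y_+(\Sigma A+\Delta B),\qquad \dot\Sigma=2y_+^2A .$$

So the solution exists for all $t\ge0$, and $y$ is eventually positive. If $\Sigma$ were bounded, then $\liminf y>0$, contradicting the second equation. Thus $\Sigma\to\infty$ and $y\to0$, and the new time $s=\int y_+^2\,dt$ tends to infinity. With primes denoting $d/ds$,

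$$u'=-\Sigma A_u-\Delta B_u,\qquad \Delta'=2B,\qquad \Sigma'=2A . \tag{22}$$

Suppose that $u\to\bar u$. Then $u'/s\to-2(AA_u+BB_u)(\bar u)$, so $\bar u$ is a critical point of $N=A^2+B^2$. In terms of $w=u^2$,

$$N=r^4+6wr^2+w^2,\qquad \frac{dN}{dw}=6r^2+2w-(4r^3+12wr)(1-4w).$$

This derivative is positive for $w\ge1/4$. For $w<1/4$ we have $r\le1$ and $w(1-4w)\le1/16$, so the derivative is at least $r(2r-3/4)>0$. Hence $\bar u=0$ and $\Sigma\sim2s$.

Near zero, $A=1-u^2+O(u^4)$ and $B=2u+O(u^3)$. For large $s$, the function

$$E=\frac{\Delta^2}{2}+\int_0^u\frac{2B}{B_u}\,du$$

therefore satisfies $E'=-2\Sigma A_uB/B_u\ge0$. By uniqueness of solutions, $(u,\Delta)$ never equals $(0,0)$, so $E>0$. Since $u\to0$, it follows that $|\Delta|$ is eventually bounded away from zero.

The function $m=-2B/A_u$ is analytic near zero, with $m(0)=2$. By (22), $\Delta'=m\,(u'+\Delta B_u)/\Sigma$. Put $R(u)=\int_0^um\,du$ and $D=\Delta-R/\Sigma$. Then $D\sim\Delta$, and

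$$D'=\frac{mB_u\Delta}{\Sigma}+\frac{R\,\Sigma'}{\Sigma^2}=\frac{2+o(1)}{s}\,D .$$

Thus $|\Delta|\ge s^{3/2}$ for large $s$. This contradicts $|\Delta|\le\Sigma\sim2s$. ∎

The motion near the solution set can be far more complicated than this oscillation. The idea of combining a one-form adapted to a flow with Nash's embedding theorem is taken from T. Tao's work on potential wells [15].

**Theorem 4** *Let $V$ be an analytic vector field without zeros on a compact analytic submanifold $Q$, without boundary, of a Euclidean space. Let $\phi_s$ be its flow. There exist an analytic embedding of $Q$ in some $E_n$ and a definable problem of the kind described above, with $u\in E_n$, having the following property. For every $u_0\in Q$ and suitable initial coefficients, the solution of (20) starting at $(u_0,0)$ satisfies*

$$y(t)\to0,\qquad u(t)=\phi_{s(t)}(u_0),$$

*where $s(t)$ increases from $0$ to infinity.*

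*Proof.* Let $d=\dim Q$, and let $\mathcal P$ be the space of polynomials of degree at most $d+1$ on the ambient space. For each $q\in Q$, the linear map

$$\ell\mapsto\big(V\ell,\,V^2\ell,\dots,V^{d+1}\ell\big)(q)$$

sends $\mathcal P$ onto $E_{d+1}$. Indeed, take an affine $\ell_0$ with $\ell_0(q)=0$ and $V\ell_0(q)\ne0$. Its powers $\ell_0,\dots,\ell_0^{d+1}$ give a nonsingular triangular matrix.

Hence the pairs $(q,\ell)$ for which all these derivatives vanish form a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. Choose $\ell$ outside that projection. Then $B=V\ell$ does not vanish identically on any arc of an orbit.

Define an analytic function and an analytic one-form on $Q$ by

$$v(q)=-\int_0^1(1-s)\,B(\phi_sq)^2\,ds,\qquad \omega=B\,d\ell-dv .$$

Integration by parts gives

$$\omega(V)=B^2-Vv=\int_0^1B(\phi_sq)^2\,ds>0 .$$

For a tangent vector $\xi$, put $\Pi\xi=\xi-V\omega(\xi)/\omega(V)$. The formula

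$$\langle\xi,\eta\rangle=\frac{\omega(\xi)\omega(\eta)}{\omega(V)}+(\Pi\xi,\Pi\eta)$$

defines an analytic Riemannian metric with $\langle V,\cdot\rangle=\omega$. Every compact analytic Riemannian manifold has an analytic isometric embedding in a Euclidean space [16]. We identify $Q$ with its image in $E_n$ under such an embedding.

Put $F_0=v-\ell B$, so that $dF_0+\ell\,dB=-\omega$. Extend $F_0$ and $B$ to be constant along the normals in a tubular neighborhood of $Q$. Multiply them by a semialgebraic $C^2$ cutoff function of the squared distance to $Q$, equal to one near $Q$. The extensions are $C^2$ and compactly supported, and they are definable in the o-minimal structure of globally subanalytic sets [11]. Their Euclidean gradients satisfy

$$\nabla F_0+\ell\,\nabla B=-V\quad\text{on }Q. \tag{23}$$

Choose $C>\max|B|$, and set

$$F=-y+y_+^2F_0(u),\qquad h^1=y\sqrt{C+B(u)/\sqrt2},\qquad h^2=y\sqrt{C-B(u)/\sqrt2}.$$

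With $\lambda=(\tau_1-\tau_2)/\sqrt2$ and $\Sigma=\tau_1+\tau_2$, system (20) becomes

$$\dot u=-y_+^2(\nabla F_0+\lambda\nabla B),\qquad \dot\lambda=y_+^2B,$$

$$\dot y=1-2y_+(F_0+\lambda B+C\Sigma),\qquad \dot\Sigma=2Cy_+^2 .$$

By (23) and the identity $B=V\ell$, the set $\{u\in Q,\ \lambda=\ell(u)\}$ is invariant, and on it $\dot u=y_+^2V(u)$. Choose nonnegative initial coefficients with $\lambda(0)=\ell(u_0)$.

Then $\dot y=1-2y_+(v(u)+C\Sigma)$, with $v$ bounded. The solution exists for all $t\ge0$, and $y>0$ for $t>0$. As in Theorem 3, $\Sigma\to\infty$ and $y\to0$. Therefore

$$s(t)=\int_0^ty^2\,dt=\frac{\Sigma(t)-\Sigma(0)}{2C}\to\infty . \qquad ∎$$

For example, two coefficients can produce quasi-periodic motion on a torus of any dimension, or the chaotic geodesic flow of a compact hyperbolic surface. We do not claim that these motions attract nearby solutions. On the same problems, every bounded trajectory with one common coefficient and unit gain converges, by Theorem 2.
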